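# A Short Proof of the Equivalence of Failure Models for Resilient Strong Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas proved that, in a finite simple undirected graph with $n$ nodes and for $1\le \ell\le n$, the same leader sets complete the zero forcing process despite $\ell$ leak nodes, despite up to $\ell$ non-forcing edges, and despite the removal of up to $\ell$ edges. We give a self-contained proof of this theorem that treats the three failure models together. It shows that the known obstruction for leak nodes, called a leaky fort, is also the exact obstruction in both edge models. The argument consists of two short observations, and it needs neither induction on $\ell$ nor the splicing of forcing processes.

## I. Introduction

A network is strong structurally controllable when its leaders can steer it for every admissible choice of weights. This property has a combinatorial test: the leaders must color the whole graph under the zero forcing rule [1], [2]. It is therefore natural to ask which leader sets still pass the test when some nodes or edges fail.

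Abbas [3] studied three kinds of failure: nodes that cannot force, edges that cannot carry a force, and edges that disappear. A single failure can have quite different effects in these models. Deleting an edge, for example, may enable a force that was impossible before. Nevertheless, the main theorem of [3] says that the leader sets tolerating $\ell$ arbitrary failures are the same in all three.

This paper proves that theorem by looking only at the set $W$ of nodes left white when forcing stops. Every outside node with exactly one neighbor in $W$ has been stopped by a failure of its own. Conversely, one failure for each such node keeps $W$ white, in whichever model we choose. The contributions are as follows:

- We prove the full equivalence from the definitions, with one argument for all three models (Section IV-A).
- We note that the same leader sets tolerate any mixture of at most $\ell$ failures, and also any $\ell$ edge deletions and insertions in total (Section IV-B).
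- We obtain an explicit conversion of a successful attack in one model into one in each of the others (Section V).

The equivalence of leak nodes and non-forcing edges was proved earlier by Alameda, Kritschgau, and Young [4, Cor. 2.4], who also treated mixtures of these failures [4, Cor. 4.3]. Their proof is an induction on $\ell$ that rests on a recursive characterization of leaky forcing sets from [5]. The proof in [3], which also covers edge removal, uses five lemmas, three inductions on $\ell$, and two results of [5], one of which splices forcing processes. None of these ingredients is needed here.

Our method comes from the theory of forts [6], [7]. Alameda, Dillman, and Kenter [8, Prop. 2.3] characterized leaky forcing sets by leaky forts; see also [9, Prop. 2.5]. Thus the equivalence of statements 1 and 4 in Theorem 4.1 below is known, and for leak nodes our two lemmas are the standard fort argument. Frijio [10, Thm. 8] uses that argument for positive semidefinite forcing, and we borrow the term *singleton boundary* from that paper. The idea of keeping only the failures that are active when forcing stops appears in [4, Thm. 5.1], and forts are used in [9] to bound the effect of deleting an edge on the leaky forcing number. What we add is that the fort argument applies directly to non-forcing and removed edges, so that no reduction between the models is necessary.

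Section II fixes notation, and Section III defines the failure models. Section IV contains the proof, Section V illustrates it, and Section VI concludes.

## II. Preliminaries

Throughout, $G=(V,E)$ is a finite simple undirected graph, and $V'\subseteq V$ is the set of leaders. We write $(u,v)$ for the edge joining $u$ and $v$, and $\mathcal N(u)$ for the set of neighbors of $u$ in $G$.

### A. Network Model

Let $\mathcal M(G)$ consist of the real symmetric matrices, indexed by $V$, whose off-diagonal entries are nonzero exactly on the edges of $G$. Consider the system

$$\dot x(t)=Mx(t)+Bu(t),$$

where the columns of $B$ are the standard basis vectors indexed by $V'$. The network has *strong structural controllability* (SSC) if $(M,B)$ is controllable for every $M\in\mathcal M(G)$.

### B. Zero Forcing and Controllability

**Definition 1** *(Zero forcing).* Color $V'$ black and all other nodes white. A black node $u$ whose only white neighbor is $v$ may *force* $v$, written $u\to v$, which turns $v$ black. The set $V'$ is a *zero forcing set* (ZFS) if some sequence of forces turns every node black.

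**Theorem 2.1** ([2], in the form given in [3, Sec. II]). *The network $G$ has SSC with leaders $V'$ exactly when $V'$ is a ZFS of $G$.*

This theorem supplies the control interpretation. It is not used in any proof below.

## III. Failure Models for Resilient SSC

The following failures are fixed before forcing begins.

1. ***Leak nodes.*** A leak never performs a force, although it may be forced.
2. ***Non-forcing edges.*** Neither end of such an edge may force the other. The two ends still count as neighbors.
3. ***Removed edges.*** Such an edge is deleted, and forcing takes place in the remaining graph.

A *run* is a sequence of permitted forces that starts from $V'$ and continues until no permitted force remains. Every run is finite, since each force colors a new node. We say that $V'$ *survives* a set of failures if some run colors all of $V$.

**Definition 2** *(Resilient leader sets [3]).* The set $V'$ is

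- an *$\ell$-leaky forcing set* ($\ell$-LFS) if it survives every set of $\ell$ leaks;
- an *$\ell$-edge forcing set* ($\ell$-EFS) if it survives every set of at most $\ell$ non-forcing edges;
- an *$\ell$-forcing set with removable edges* ($\ell$-FSR) if it survives every set of at most $\ell$ removed edges.

The proof will show that these three notions are unchanged if "some run" is replaced by "every run."

## IV. Equivalence of the Failure Models

For $W\subseteq V$, define the *singleton boundary* of $W$ by

$$\partial W=\{u\in V\setminus W:\ |\mathcal N(u)\cap W|=1\}.$$

For $u\in\partial W$, let $e_u$ be the unique edge from $u$ to $W$, and put $E_W=\{e_u: u\in\partial W\}$. These objects always refer to the original graph $G$. Since $u$ is the only end of $e_u$ outside $W$, **distinct nodes $u$ have distinct edges $e_u$**. In particular, $|E_W|=|\partial W|$.

A nonempty set $W$ with $|\partial W|\le\ell$ is called an *$\ell$-leaky fort* [8], [9].

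### A. Main Result

The main theorem of [3] is the equivalence of the first three statements below.

**Theorem 4.1.** *Let $G=(V,E)$ be a finite simple undirected graph, let $V'\subseteq V$, and let $\ell$ be an integer with $1\le\ell\le|V|$. The following are equivalent:*

1. *$V'$ is an $\ell$-LFS.*
2. *$V'$ is an $\ell$-EFS.*
3. *$V'$ is an $\ell$-FSR.*
4. *$|\partial W|>\ell$ for every nonempty $W\subseteq V\setminus V'$.*

We first show that stopping at $W$ takes at least $|\partial W|$ failures, and then that this many keep $W$ white in each model.

**Lemma 4.2.** *If a run with at most $\ell$ failures, of any kinds, ends with white set $W$, then $|\partial W|\le\ell$.*

*Proof.* At the end of the run, each $u\in\partial W$ is black, and $e_u$ is its only edge in $G$ to a white node. Since $u$ cannot force, either the node $u$ or the edge $e_u$ has failed. Distinct nodes $u$ give distinct failures. ∎

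**Lemma 4.3.** *Let $W\subseteq V\setminus V'$. Every run leaves all of $W$ white if the failures consist of*

*(a) a set of leaks containing $\partial W$, or*

*(b) the edges of $E_W$, made non-forcing, or*

*(c) the edges of $E_W$, removed.*

*Proof.* Suppose not, and let $u\to v$ be the first force with $v\in W$. Just before this force, all of $W$ is white. Hence $u\notin W$, and $v$ is the only neighbor of $u$ in $W$ in the graph where the run takes place.

In cases (a) and (b), that graph is $G$. So $u\in\partial W$ and $(u,v)=e_u$, and the force is forbidden.

In case (c), no such $u$ exists. A node of $\partial W$ has lost its only edge to $W$. Any other node outside $W$ has lost no edge, so it still has either no neighbor or at least two neighbors in $W$. ∎

*Proof of Theorem 4.1.* Suppose statement 4 holds. By Lemma 4.2, no run with at most $\ell$ failures can end with a nonempty white set. This gives statements 1, 2, and 3.

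Suppose statement 4 fails, and take a nonempty $W\subseteq V\setminus V'$ with $|E_W|=|\partial W|\le\ell$. Since $\ell\le|V|$, some set of exactly $\ell$ nodes contains $\partial W$. Cases (a), (b), and (c) of Lemma 4.3 now refute statements 1, 2, and 3, respectively. ∎

### B. Mixed Failures and Inserted Edges

The count in Lemma 4.2 gives slightly more than the theorem requires.

**Corollary 4.4.** *In the setting of Theorem 4.1, statements 1–4 are also equivalent to each of the following:*

5. *$V'$ survives every mixture of at most $\ell$ leaks, non-forcing edges, and removed edges in total.*
6. *$V'$ is a ZFS of every simple graph $H$ obtained from $G$ by at most $\ell$ edge deletions and insertions in total.*

*Proof.* Each of these implies statement 3. Statement 4 implies statement 5 by Lemma 4.2.

To see that statement 4 implies statement 6, let a run in $H$ end with white set $W$. No $u\in\partial W$ can force, so some edge between $u$ and $W$ was deleted or inserted. These edges are distinct for distinct $u$, and hence $|\partial W|\le\ell$. Statement 4 then gives $W=\emptyset$. ∎

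By Theorem 2.1, statement 6 says that all of these networks $H$ have SSC with the same leaders.

## V. Computation of Attacks and Illustration

The proof is constructive. Given at most $\ell$ failures that $V'$ does not survive, perform one run and record its final white set $W$. One pass over the edges yields $\partial W$ and $E_W$. By Lemmas 4.2 and 4.3, these give a successful attack of size at most $\ell$ in each model.

We illustrate this on a graph from a family considered in [5]. Take two triangles $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$, add the three edges $(a_i,b_i)$, and let $V'=\{a_1,a_2,a_3\}$. Up to symmetry, there are three nonempty sets $W\subseteq V\setminus V'$:

| $W$ | $\partial W$ |
|---|---|
| $\{b_1\}$ | $\{a_1,b_2,b_3\}$ |
| $\{b_1,b_2\}$ | $\{a_1,a_2\}$ |
| $\{b_1,b_2,b_3\}$ | $\{a_1,a_2,a_3\}$ |

The smallest boundary has two nodes, so $V'$ survives any single failure. The second row shows how to defeat it with two: make $a_1$ and $a_2$ leaks, make $(a_1,b_1)$ and $(a_2,b_2)$ non-forcing, or remove those two edges.

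The example also explains why Lemma 4.3(c) removes exactly the edges of $E_W$. If $(b_2,b_3)$ is removed as well, then $a_3\to b_3\to b_1\to b_2$ colors the whole graph.

## VI. Conclusion

For a leader set $V'\ne V$, the least number of failures that defeats zero forcing is

$$\min\{\,|\partial W|:\ \emptyset\ne W\subseteq V\setminus V'\,\}$$

in each of the three models. This quantity does not refer to the kind of failure, which is why the models have the same resilient leader sets.
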